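\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\AUPRC}{\mathrm{AUPRC}}
\newcommand{\BA}{\mathrm{BA}}
\newcommand{\F}{\mathrm F}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\syn}{\mathrm{syn}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\ua}{\underline\alpha}
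\newcommand{\Cp}{C_{\mathrm{pair}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\esssup}{ess\,sup}

\title{By How Much Can Synthetic Minority Data Improve a Learned Score?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Lyu and Zhang (2026) bounded the effect of synthetic minority augmentation
on AUROC, AUPRC, best-threshold balanced accuracy and best-threshold $\F_1$
score, for well-specified and for misspecified models. We sharpen both parts of
their theory and prove matching lower bounds. In their correctly specified
likelihood setting, a score error $r$ costs $r^2$ rather than $r$. For AUPRC it
costs $r^2\log(1/r)$ rather than $\sqrt r$. Given $n_0$ majority points, $n_1$
minority points and $\tilde n$ synthetic points with Wasserstein error
$\epsilon_\syn$, the minimax regret in a $d$-dimensional logistic model has
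order $d/n_0+d/(n_1+\tilde n)+\min\{\epsilon_\syn^2,d/n_1\}$, with an
unavoidable logarithmic factor for AUPRC. Under misspecification, for the
logistic loss and their pairwise margin condition, we raise the exponent
$\kappa$ of the approximation error from $1/3$ to $4/5$ for AUROC and from $1/6$
to $3/5$ for AUPRC. These exponents are optimal. When the minority fraction
$\alpha$ is small and the balanced approximation error is at most $\epsilon$,
the largest possible population gain from augmentation has order
$\min\{1,\epsilon/\alpha\}^{\kappa}$.
\end{abstract}

\section{Introduction}

\paragraph*{Synthetic Augmentation and Score-Based Metrics.}
When one class is rare, it is common to enlarge it with artificial examples,
produced by interpolation \citep{smote} or by a generative model \citep{nakada}.
The measured effect on ranking quality is often small \citep{hassanat}.
\citet{mlz}, henceforth MLZ, studied this effect for four metrics that depend
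only on the ordering induced by a score. For well-specified models they bound
the regret by a term linear in the estimation and synthetic errors, or by its
square root for AUPRC. They also give lower bounds of order $\sqrt{d/n}$ for two
of the metrics, for estimators that use $n$ real observations. For misspecified
models they bound the gain from augmentation from below by an oracle gap minus
approximation, estimation and synthetic terms. Two questions remain:
\begin{quote}
{\it What is the best regret attainable from real and synthetic data together,
and how accurate must a generator be to lower it?}
\end{quote}
and
\begin{quote}
{\it Under misspecification, how large can the gain be, and how severe must the
imbalance be to produce it?}
\end{quote}

\paragraph*{Regret Bounds and Class Weighting.}
Margin conditions are known to make regret superlinear in the error of an
estimated posterior probability. See \citet{at} for classification, \citet{clv}
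and \citet{cr} for AUROC, and \citet{chzhen} for the F-score. Square-root bounds
in terms of a surrogate excess risk are due to \citet{kdh} and \citet{agarwal}
for AUROC, and to \citet{kd} for linear-fractional metrics. Under a low-noise
condition imposed at every level of the posterior, \citet{agarwal} obtains
exponents up to $2/3$. These works treat neither AUPRC nor synthetic samples.

\citet{wang} showed that the asymptotic accuracy of rare-event logistic
regression is governed by the number of minority points. Rates that truncate a
squared bias at the target-only variance are familiar in transfer learning
\citep{lcl,cm}. The dependence of a misspecified linear score on the training
weights was studied by \citet{ec}, \citet{owen}, \citet{fh} and \citet{xh}.

\subsection{Our Contributions}

Table~\ref{tab} compares our bounds with those of MLZ.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
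\hline
&&AUROC&AUPRC&$\BA^*$, $\F_1^*$\\ \hline
Score error $r$&MLZ&$r$&$r^{1/2}$&$r$\\
&Theorem~\ref{thm:quad}&$r^2$&$r^2\log(1/r)$&$r^2$\\ \hline
Approximation error $\epsilon$&MLZ&$\epsilon^{1/3}$&$\epsilon^{1/6}$&$\epsilon^{1/2}$\\
&Theorem~\ref{thm:approx}&$\epsilon^{4/5}$&$\epsilon^{3/5}$&$\epsilon^{3/5}$\\ \hline
\end{tabular}
\caption{Orders of the regret. The upper half is in the setting of Corollary~1
of MLZ. The last row is for the logistic loss under the pairwise margin
condition, which MLZ assume for AUROC and AUPRC. Without that condition all four
exponents are $1/2$.}
\label{tab}
\end{table}

First, we show that regret in the well-specified regime is quadratic in the
score error, up to a logarithm for AUPRC. For AUROC this holds for an arbitrary
monotone link between the score and the likelihood ratio.

Second, we find the minimax regret of all four metrics in logistic models,
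jointly in $d$, $n_0$, $n_1$, $\tilde n$ and $\epsilon_\syn$. This gives a
necessary and sufficient condition for synthetic data to improve the rate.

Third, we find the optimal approximation exponents under misspecification and
improve the estimation and synthetic terms as well. The main tool is an
inequality that bounds the other three regrets through the AUROC regret.

Finally, we determine the largest gain that augmentation can produce. The
hypotheses of the improvement theorems of MLZ cannot all hold at once
(Remark~\ref{rem:empty}). We therefore give a new severe-imbalance condition,
and we show that logistic regression with two features attains the largest gain.

\paragraph*{Organization.}
Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:well}
and~\ref{sec:mis} treat well-specified and misspecified models, and
Section~\ref{sec:disc} discusses limitations. Proofs are in the supplement.

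\section{Notation and Problem Formulation}\label{sec:setup}

\paragraph*{Notation.}
Let $\sigma(t)=1/(1+e^{-t})$ and let $\|\cdot\|$ be the Euclidean norm. The
Wasserstein distances of orders one and two are $W_1$ and $W_2$. Constants $c,C$
are absolute unless stated otherwise, and $c_K,C_K$ depend only on $K$.

\paragraph*{Classification Model.}
The majority and minority laws are $P_0$ and $P_1$. The evaluation priors are
$\pi_0$ and $\pi_1\le1/2$. Put $P=\pi_0P_0+\pi_1P_1$ and $\bar P=(P_0+P_1)/2$,
and write $\Eb$ for expectation under $\bar P$. The oracle score, likelihood
ratio and posterior probability are
\[
\Lambda=\frac{dP_1}{d(P_0+P_1)},\qquad L=\frac{\Lambda}{1-\Lambda},\qquad
\eta=g(\Lambda),
\]
where $g(t)=\pi_1t/b(t)$ and $b(t)=\pi_0(1-t)+\pi_1t$. The priors enter our
upper bounds through
\[
\Gamma=\esssup\eta/\pi_1,\qquad 1\le\Gamma\le\min\{1/\pi_1,\|L\|_\infty\}.
\]

\paragraph*{Population Evaluation Metrics.}
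For a set $S$ let
\[
\BA(S)=\frac{P_1(S)+P_0(S^c)}2,\qquad \F_1(S)=\frac{2\pi_1P_1(S)}{\pi_1+P(S)}.
\]
For a score $s$, the metrics $\BA^*(s)$ and $\F_1^*(s)$ are the suprema over the
sets $\{s\ge\tau\}$. Break ties in $s$ by an independent uniform variable, and
let $S_u$ be the top-ranked set with $P(S_u)=u$. The \emph{gain curve} of $s$ is
$R_s(u)=\int_{S_u}\eta\,dP$. The set $S_u$ has recall $R_s(u)/\pi_1$ and
precision $R_s(u)/u$, so
\[
\AUPRC(s)=\frac1{\pi_1}\int_0^1\frac{R_s(u)}u\,dR_s(u).
\]
Finally, $\AUC(s)$ is the probability that $X_1\sim P_1$ is ranked above an
independent $X_0\sim P_0$. These definitions agree with those of MLZ and also
cover AUPRC for scores with ties.

For any one $\cM$ of the four metrics, the regret is
$\Reg_\cM(s)=\cM(\Lambda)-\cM(s)$. Set $\Gamma_\cM=1$ for AUROC and balanced
accuracy, and $\Gamma_\cM=\Gamma$ for the other two. Set
\[
\omega_\cM(z)=z\log(e+1/z)\quad\text{for AUPRC},\qquad
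\omega_\cM(z)=z\quad\text{otherwise}.
\]
The function $\omega_\cM$ is increasing, and
$\omega_\cM(tz)\le t\,\omega_\cM(z)$ for $t\ge1$. As in \citet{syz}, we compare
the metrics through the gain curve.

\begin{lemma}[Gain-Curve Representation]\label{lem:gain}
Let $\Delta=R_\Lambda-R_s$. Then $0\le\Delta(u)\le\pi_1\Gamma u$ and
\begin{gather*}
\Reg_\AUC(s)=\frac1{\pi_0\pi_1}\int_0^1\Delta(u)\,du,\qquad
\frac12\int_0^1\frac{\Delta(u)}u\,du\le\Reg_\AUPRC(s)\le
\Gamma\int_0^1\frac{\Delta(u)}u\,du,\\
\Reg_{\BA^*}(s)\le\frac{\|\Delta\|_\infty}{2\pi_0\pi_1},\qquad
\Reg_{\F_1^*}(s)\le\frac{2\|\Delta\|_\infty}{\pi_1}.
\end{gather*}
If $s_n\to s$ in $P$-probability and the law of $s$ has no atoms, then
$\cM(s_n)\to\cM(s)$.
\end{lemma}

\paragraph*{Learning Objectives.}
For a minority weight $\alpha\in(0,1)$ put $o=\alpha/(1-\alpha)$ and
$\ua=\min\{\alpha,1-\alpha\}$. The weighted logistic risk of a real-valued
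score $f$ is
\[
\cR_\alpha(f)=(1-\alpha)\bE_{P_0}\log(1+oe^{f})
+\alpha\bE_{P_1}\log(1+o^{-1}e^{-f}).
\]
The offset $\log o$ makes $\log L$ the unrestricted minimizer for every
$\alpha$. It does not affect the fitted ordering if the model has a free
intercept. Let $\cE_\alpha(f)$ be the excess of $\cR_\alpha(f)$ over its infimum
among all measurable scores. For a class $\cF$, let $f_\alpha$ minimize
$\cR_\alpha$ over $\cF$, and let $\epsilon_\bal=\inf_{f\in\cF}\cE_{1/2}(f)$.

As in MLZ, we observe independent samples of sizes $n_0$, $n_1$ and $\tilde n$
from $P_0$, $P_1$ and a synthetic law $P_\syn$. Put $N=n_1+\tilde n$. The
estimator $\hat f_\aug$ gives the synthetic points the minority label and
minimizes the empirical version of $\cR_\alpha$ over $\cF$, with
$\alpha=N/(n_0+N)$. The case $\tilde n=0$ defines $\hat f_\raw$.

\section{Augmentation under Well-Specified Models}\label{sec:well}

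\subsection{Quadratic Metric Convergence}

We start with a deterministic statement that applies to any training method.

\begin{theorem}[Quadratic Regret]\label{thm:quad}
Let $T$ be a score with $\Lambda=\psi(T)$ for a nondecreasing
$\psi:\mathbb R\to[0,1]$. Suppose that a score $s$ and numbers $r,K>0$ satisfy
\begin{equation}\label{eq:level}
\Eb\big[(1+|s-T|^3/r^3)\,\one\{|T-t|\le h\}\big]\le Kh
\qquad\text{for all }t\in\mathbb R,\ h>0.
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\Reg_\AUC(s)\le CK^2r^2$ and $\Reg_\AUPRC(s)\le C\sqrt\Gamma Kr$.
\item If $\psi$ is $H$-Lipschitz, then
$\Reg_\cM(s)\le C\Gamma_\cM\,\omega_\cM(HKr^2)$ for AUPRC, $\BA^*$ and $\F_1^*$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:level} holds when $\|s-T\|_\infty\le r$ and $T$ has a
bounded density. The weaker moment form is what gives the right dependence on the
dimension below.

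\begin{remark}[Comparison with the Earlier ERM Bounds]
For a general loss, the proofs of Theorems~3--6 of MLZ show that, with
probability $1-\delta$, the fitted score is uniformly within
\[
r\lesssim\sqrt{\frac{d\log(8d/\delta)}{n_0+N}}
+\frac{\tilde n\,\epsilon_\syn}{n_0+N}
\]
of an increasing transform $T$ of $\Lambda$. The anti-concentration condition of
their Theorem~5 says that $T$ has a bounded density. Under the hypotheses of
that theorem, part~(a) therefore squares their AUROC and AUPRC rates. In their
Corollary~1, $T$ is the posterior probability under prior $\alpha$, so $\psi$
can be taken $1/\ua$-Lipschitz. This gives the second row of Table~\ref{tab}
with no added hypothesis.
\end{remark}

\subsection{Logistic Empirical Risk Minimization}

The constants in that remark hide the dimension and the imbalance. We now make
both explicit for logistic regression.

\begin{assumption}[Features and Synthetic Error]\label{as:feat}
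The class is $\cF=\{f_\theta=\theta^\top\phi:\theta\in\mathbb R^d\}$, where the
first coordinate of $\phi$ is $1$. The following hold for some $K\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every unit vector $v$, $\bE_{P_0}(v^\top\phi)^2\ge1/K$, and
$\bE\exp(|v^\top\phi|/K)\le2$ under each of $P_0$, $P_1$ and $P_\syn$.
\item At $\alpha=N/(n_0+N)$, the risk $\cR_\alpha(f_\theta)$ has a minimizer
$\theta_\alpha$ with $\|\theta_\alpha\|\le K$.
\item The laws of $\phi$ under $P_1$ and $P_\syn$ are within $\epsilon_\syn$ in
$W_2$. Alternatively, as in MLZ, they are within $\epsilon_\syn$ in $W_1$ and
the gradient of the minority loss at $\theta_\alpha$ is $K$-Lipschitz in $\phi$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Well-Specification]\label{as:well}
We have $\log L=f_{\theta^*}$ for some $\theta^*$. For all unit vectors $v$, all
$t\in\mathbb R$ and all $h>0$,
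$\Eb[(1+|v^\top\phi|^3)\one\{|f_{\theta^*}-t|\le h\}]\le Kh$.
\end{assumption}

For example, with $\phi(x)=(1,x)$, the laws $P_0=\mathcal N(0,I)$ and
$P_1=\mathcal N(\mu,I)$ with $\|\mu\|\asymp1$ meet these conditions with $K$ free
of the dimension. Write $\hat\theta_\aug$ and $\hat\theta_\raw$ for the fitted
parameters, set to zero if no minimizer exists. For $\delta\in(0,1)$ put
\[
d_\delta=d+\log(2/\delta),\qquad
\rho=\frac{d_\delta}{N}+\Big(\frac{\tilde n\,\epsilon_\syn}{N}\Big)^2.
\]

\begin{theorem}[Regret in Well-Specified ERM]\label{thm:erm}
Suppose that Assumptions~\ref{as:feat} and~\ref{as:well} hold and $N\le n_0$.
With probability at least $1-\delta$, all four metrics satisfy
\[
\Reg_\cM(\hat f_\aug)\le C_K\Gamma_\cM\,\omega_\cM(\rho).
\]
\end{theorem}

The constant does not depend on $n_0/n_1$. For the raw estimator,
$\rho=d_\delta/n_1$.

\subsection{Minimax Regret with Synthetic Data}

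Let $\mathcal P$ consist of all triples $(P_0,P_1,P_\syn)$ on $\mathbb R^{d-1}$
that satisfy Assumptions~\ref{as:feat} and~\ref{as:well} with $\phi(x)=(1,x)$
and $W_2(P_1,P_\syn)\le\epsilon_\syn$. Define
\[
\rho^*=\frac d{n_0}+\frac d{n_1+\tilde n}
+\min\Big\{\epsilon_\syn^2,\frac d{n_1}\Big\}.
\]

\begin{theorem}[Minimax Regret]\label{thm:minimax}
Let $K$ exceed an absolute constant, and let $4\le d\le n_1\le n_0$,
$\tilde n\ge0$ and $\epsilon_\syn\ge0$. For each of the four metrics,
\[
c\,\omega_\cM(\rho^*)\le\inf_{\hat s}\sup_{\mathcal P}\bE\,\Reg_\cM(\hat s)
\le C\,\omega_\cM(\rho^*),
\]
where $\hat s$ ranges over all scores computed from the three samples. The
constants depend only on $K$ and, for AUPRC and $\F_1^*$, on $\pi_1$.
\end{theorem}

Synthetic data thus lower the order of the minimax regret if and only if
\[
n_0\gg n_1,\qquad\tilde n\gg n_1,\qquad\epsilon_\syn\ll\sqrt{d/n_1}.
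\]
A pipeline whose generator sees only the real sample, such as SMOTE, is an
estimator for the problem with $\tilde n=0$. It therefore cannot improve the
order.

Theorem~\ref{thm:minimax} does not conflict with the $\sqrt{d/n}$ lower bounds
of MLZ. Their separation assumptions force a regret of order $h$ between
parameters at distance $h$. By Theorem~\ref{thm:quad}, this excludes families in
which $\Lambda$ is Lipschitz in the parameter and has a uniformly bounded
density.

The optimal rate can be reached without knowing $\epsilon_\syn$, by a
limited-translation rule in the spirit of \citet{em}.

\begin{corollary}[Unknown Synthetic Error]\label{cor:adapt}
In the setting of Theorem~\ref{thm:minimax}, fit $\hat\theta_\aug$ with
$\min\{\tilde n,n_0-n_1\}$ synthetic points. Let $\bar\theta$ be its projection
onto the ball with center $\hat\theta_\raw$ and radius $\sqrt{C_Kd_\delta/n_1}$,
where $C_K$ is the constant of Lemma~\ref{lem:est}. With probability at least
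$1-2\delta$,
$\Reg_\cM(f_{\bar\theta})\le C_K'\Gamma_\cM\,\omega_\cM(\rho^*d_\delta/d)$.
\end{corollary}

\section{Augmentation under Misspecified Models}\label{sec:mis}

We now allow $\log L\notin\cF$. The following is the pairwise margin condition
of MLZ. They state it for small $t$, which is equivalent after enlarging the
constant.

\begin{assumption}[Pairwise Margin]\label{as:pair}
For some $\Cp\ge1$ and all $t>0$, independent $X_1\sim P_1$ and $X_0\sim P_0$
satisfy $\mathbb P(|\Lambda(X_1)-\Lambda(X_0)|\le t)\le\Cp t$.
\end{assumption}

Each theorem of this section holds in two regimes. Without a margin condition,
set $\kappa=1/2$ for all four metrics. Under Assumption~\ref{as:pair}, set
\[
\kappa=4/5\quad\text{for AUROC},\qquad
\kappa=3/5\quad\text{for AUPRC, }\BA^*\text{ and }\F_1^*,
\]
and allow $C$ to depend on $\Cp$. The next lemma reduces the analysis to AUROC.

\begin{lemma}[AUROC Controls the Other Metrics]\label{lem:interp}
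For every pair $(P_0,P_1)$, every score $s$ with values in $[0,1]$, and $\cM$
equal to AUPRC, $\BA^*$ or $\F_1^*$,
\[
\Reg_\cM(s)\le C\Gamma_\cM\big\{\Eb(s-\Lambda)^2\cdot\Reg_\AUC(s)\big\}^{1/3}.
\]
\end{lemma}

\begin{theorem}[Regret from Approximation Error]\label{thm:approx}
For every score $f$, every $\alpha\in(0,1)$ and all four metrics,
\[
\Reg_\cM(f)\le C\Gamma_\cM\,\cE_{1/2}(f)^\kappa
\le C\Gamma_\cM\{\cE_\alpha(f)/(2\ua)\}^\kappa .
\]
\end{theorem}

No bound on the likelihood ratio is needed. The exponent $1/2$ is known for all
metrics except AUPRC \citep{kdh,agarwal,kd}. For the two threshold metrics,
$3/5$ is also what the classical comparison inequality gives at margin exponent
$1/2$ \citep{at}. To our knowledge, the exponent $4/5$ and both AUPRC exponents
are new. The proof for $\kappa=1/2$ uses only a bound on $\Eb(s-\Lambda)^2$.
Hence it applies, with a constant depending on $\alpha$ and the loss, to every
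loss that satisfies the quadratic calibration condition of MLZ.

\begin{theorem}[Empirical Improvement under Misspecification]\label{thm:emp}
Let $\tilde n=n_0-n_1$ and suppose that Assumption~\ref{as:feat} holds. With
probability at least $1-\delta$, for every level $A\ge\cM(\hat f_\raw)$,
\[
\cM(\hat f_\aug)-\cM(\hat f_\raw)\ge\cM(\Lambda)-A
-C\Gamma_\cM\Big\{\epsilon_\bal
+C_K\Big(\frac{d_\delta}{n_0}+\epsilon_\syn^2\Big)\Big\}^{\kappa}.
\]
\end{theorem}

This has the form of Theorems~9 and~10 of MLZ. Under Assumption~\ref{as:pair},
all three error terms have larger exponents. For AUROC, their $n_0^{-1/2}$ and
$\epsilon_\syn$ become $n_0^{-4/5}$ and $\epsilon_\syn^{8/5}$. For AUPRC, their
$n_0^{-1/4}$ and $\epsilon_\syn^{1/2}$ become $n_0^{-3/5}$ and
$\epsilon_\syn^{6/5}$. It remains to say when the raw score is held below a
level $A<\cM(\Lambda)$.

\begin{remark}[Why a New Imbalance Condition Is Needed]\label{rem:empty}
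MLZ obtain such a level from their Assumption~6. It requires the class to
contain a constant score, and every nonconstant score to have a $B_s$-Lipschitz
distribution function under $P_0$. A nonconstant score then has variance at
least $1/(12B_s^2)$. By their Assumption~3(b) and~(g), the variance is a
continuous function on a convex parameter set. It vanishes at one point, so it
vanishes everywhere and every score is constant. This contradicts the
anti-concentration hypotheses of their Theorems~9 and~10. The approximation
bounds in their proofs, which are those quoted in Table~\ref{tab}, are not
affected.
\end{remark}

Our condition describes a useful feature that is occasionally recorded with a
gross error. Suppose that $0<\Lambda<1$. Let $\phi_0$ be a bounded feature
vector that includes the constant, and let $\chi$ be one more bounded feature.
Assume that the coordinates of $(\phi_0,\chi)$ are linearly independent in
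$L^2(\bar P)$. The fitted model is linear in
\begin{equation}\label{eq:gross}
\phi=(\phi_0,\chi+\zeta),\qquad
\mathbb P(\zeta=2\lambda/q)=\mathbb P(\zeta=-2\lambda/q)=q/2,\qquad
\mathbb P(\zeta=0)=1-q,
\end{equation}
where $\lambda>0$ and $\zeta$ is independent of the other features and the
label. In the clean model $(\phi_0,\chi)$, let $\epsilon_0$ be the balanced
approximation error, and let $t_0$ be the coefficient of $\chi$ in the balanced
minimizer. Let $f^\circ$ minimize $\cR_\alpha$ over the span of $\phi_0$, and put
\[
\gamma_\alpha=\Big|\frac d{dt}\cR_\alpha(f^\circ+t\chi)\big|_{t=0}\Big| .
\]

\begin{theorem}[Improvement under Severe Imbalance]\label{thm:gross}
Consider model~\eqref{eq:gross}, and suppose that the law of $f^\circ$ has no
atoms.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item As $q\to0$, $\limsup\epsilon_\bal\le\epsilon_0+\lambda|t_0|$.
\item As $q\to0$, the last coefficient of $f_\alpha$ tends to zero if and only
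if $\gamma_\alpha\le\lambda$, and in that case $\cM(f_\alpha)\to\cM(f^\circ)$.
The condition holds whenever $2\alpha\|\chi\|_\infty\le\lambda$.
\item Let $\gamma_\alpha\le\lambda$ and $\iota>0$, and fix a sufficiently small
$q$. Let $n_0\to\infty$ with $n_1/(n_0+n_1)\to\alpha$ and $\tilde n=n_0-n_1$.
Suppose that Assumption~\ref{as:feat} holds with $K$ fixed and
$\epsilon_\syn\to0$. Then, with probability tending to one,
\[
\cM(\hat f_\aug)-\cM(\hat f_\raw)\ge\cM(\Lambda)-\cM(f^\circ)
-C\Gamma_\cM(\epsilon_0+\lambda|t_0|)^\kappa-\iota .
\]
\end{enumerate}
\end{theorem}

The gross errors act as a lasso penalty whose size $\lambda$ does not depend on
$\alpha$, while the marginal benefit of the feature is $O(\alpha)$. The raw
objective discards the feature, and threshold tuning cannot restore it. For fixed
$q$ the features are bounded, so the hypotheses of~(c) hold, for instance, when
$P_\syn=P_1$.

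Up to constants, no other form of misspecification yields a larger gain. Let
$\mathcal Q(\epsilon)$ consist of all triples $(P_0,P_1,\cF)$ in the chosen
margin regime for which $\epsilon_\bal\le\epsilon$ and the minimizers below
exist. The class $\cF$ is otherwise arbitrary.

\begin{theorem}[Largest Gain from Augmentation]\label{thm:sharp}
Fix $\pi_1$, a metric and a margin regime, with $\Cp$ above an absolute
constant. For all $\epsilon>0$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:price}
\sup_{\mathcal Q(\epsilon)}\Reg_\cM(f_\alpha)\asymp\min\{1,\epsilon/\ua\}^\kappa .
\end{equation}
There is $\alpha_0>0$ such that, for all $\epsilon>0$ and $\alpha\le\alpha_0$,
\begin{equation}\label{eq:gain}
\sup_{\mathcal Q(\epsilon)}\{\cM(f_{1/2})-\cM(f_\alpha)\}
\asymp\min\{1,\epsilon/\alpha\}^\kappa .
\end{equation}
The constants and $\alpha_0$ depend only on $\pi_1$ and $\Cp$. The lower bounds
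are attained by logistic regression with an intercept and two bounded features,
with $L\le7$.
\end{theorem}

At $\alpha=1/2$, \eqref{eq:price} shows that every exponent in
Theorem~\ref{thm:approx} is optimal. It also shows that full balancing is the
best weight in the worst case, up to constants. The upper bound
in~\eqref{eq:gain} holds with any score in place of $f_{1/2}$, so it covers every
generator and every amount of augmentation. A population gain of constant order
over $\mathcal Q(\epsilon)$ is possible exactly when $\alpha\lesssim\epsilon$.

\section{Discussion}\label{sec:disc}

In each regime, one comparison decides how much augmentation can help. In a
well-specified model it is between $\epsilon_\syn^2$ and $d/n_1$, and a better
rate requires information from outside the real sample. In a misspecified model
it is between the minority fraction and $\epsilon_\bal$, and the population gain
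comes from the change of class weight.

The results have three limitations. First, the minimax theorem and the exponents
$4/5$ and $3/5$ are proved for the logistic loss, and our explicit finite-sample
bounds are for classes that are linear in fixed features. Second, for AUPRC and
$\F_1^*$ we do not determine the optimal dependence on the evaluation prior
$\pi_1$. Third, Theorem~\ref{thm:sharp} is a worst-case statement. It does not
decide whether balancing helps for a particular distribution.

\clearpage
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs of Theorems}

We first collect some identities. A prime denotes evaluation at an independent
draw from $\bar P$. We have $dP_1=2\Lambda\,d\bar P$ and
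$dP_0=2(1-\Lambda)\,d\bar P$. Symmetrizing the definition of AUROC gives the
formula of \citet{clv}:
\begin{equation}\label{eq:auc}
\Reg_\AUC(s)=4\,\Eb\big[(\Lambda'-\Lambda)_+
\big(\one\{s>s'\}+\tfrac12\one\{s=s'\}\big)\big].
\end{equation}
Let $\bar t=\esssup\Lambda\ge1/2$. The function $b$ is nonincreasing and
$\Gamma=\bar t/b(\bar t)$. Hence, for $t_1,t_2\in[0,\bar t]$,
\begin{equation}\label{eq:g}
|g(t_1)-g(t_2)|=\frac{\pi_0\pi_1|t_1-t_2|}{b(t_1)b(t_2)},\qquad
\frac1{b(t_1)}\le2\Gamma,\qquad dP=2b(\Lambda)\,d\bar P .
\end{equation}
For a set $S$ and a level $y$, define
\[
\cC(S,y)=\int(\eta-y)_+\,dP-\int_S(\eta-y)\,dP=\int_{S\triangle B}|\eta-y|\,dP,
\]
where $B$ is any set between $\{\eta>y\}$ and $\{\eta\ge y\}$. The top sets of
$s$ and of $\Lambda$ have the same mass $u$, so
\begin{equation}\label{eq:cost}
\Delta(u)\le\cC(S_u,y)\ \text{ for all }y,\quad
\text{with equality if }P(\eta>y)=u .
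\end{equation}
Direct calculation gives
\begin{equation}\label{eq:f1}
\F_1(S)-2y=\frac{2\{\int_S(\eta-y)\,dP-\pi_1y\}}{\pi_1+P(S)} .
\end{equation}
Let $y_F$ be the unique root of $\int(\eta-y)_+\,dP=\pi_1y$. By~\eqref{eq:f1},
$\F_1^*(\Lambda)=2y_F$ and $\F_1^*(\Lambda)-\F_1(S)\ge\cC(S,y_F)$; see also
\citet{chzhen}. AUROC and balanced accuracy do not depend on the priors, so for
these two metrics we may take $\pi_1=1/2$. Then $\Gamma\le2$ and
$\BA^*(\Lambda)-\BA(S)=2\cC(S,1/2)$.

Two further lemmas are proved in Section~\ref{sec:lem}.

\begin{lemma}[Estimation Error]\label{lem:est}
Let Assumption~\ref{as:feat} hold with $N\le n_0$, and suppose that either
$\log L\in\cF$ or $N=n_0$. If $\rho\le c_K$, then with probability at least
$1-\delta$ the empirical minimizer exists and
$\|\hat\theta_\aug-\theta_\alpha\|^2\le C_K\rho$.
\end{lemma}

\begin{lemma}[Change of Class Weight]\label{lem:weight}
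For every $f$ and $\alpha$,
$2\ua\,\cE_{1/2}(f)\le\cE_\alpha(f)\le2(1-\ua)\,\cE_{1/2}(f)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Put $\varepsilon=|s-T|$. We claim that for every $t$,
\begin{equation}\label{eq:shell}
\Eb\big[\varepsilon\one\{|T-t|\le2\varepsilon\}\big]\le17Kr^2 .
\end{equation}
Since $\varepsilon\le r(1+\varepsilon^3/r^3)$, the region $|T-t|\le r$
contributes at most $Kr^2$. On the shell $2^jr<|T-t|\le2^{j+1}r$, $j\ge0$, the
indicator forces $\varepsilon>2^{j-1}r$, so that
$\varepsilon\le4^{1-j}r(\varepsilon/r)^3$. By~\eqref{eq:level} the shell
contributes at most $8\cdot2^{-j}Kr^2$. Summing over $j$ proves~\eqref{eq:shell}.

\medskip\noindent\textbf{Part (a):}
By~\eqref{eq:auc},
\[
\Reg_\AUC(s)\le4\int_0^1\mathbb P(\Lambda\le y<\Lambda',\ s\ge s')\,dy .
\]
Fix $y$ for which the probability is positive. Then $t=\sup\{\psi\le y\}$ is
finite. On the event we have $T\le t\le T'$ and
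$T'-T\le\varepsilon+\varepsilon'$. So both $|T-t|$ and $|T'-t|$ are at most
$2\max\{\varepsilon,\varepsilon'\}$. Use symmetry, and integrate out $T'$
with~\eqref{eq:level}. The probability is at most
\[
2\,\mathbb P(|T-t|\le2\varepsilon,\ |T'-t|\le2\varepsilon)
\le4K\,\Eb\big[\varepsilon\one\{|T-t|\le2\varepsilon\}\big]\le68K^2r^2 .
\]
This proves the AUROC bound. For any $u_0>0$, Lemma~\ref{lem:gain} gives
\[
\int_0^1\frac{\Delta(u)}u\,du\le\pi_1\Gamma u_0+\frac{\pi_1\Reg_\AUC(s)}{u_0}.
\]
Optimizing $u_0$ and using $\pi_1\Gamma\le1$ yields
$\Reg_\AUPRC(s)\le2\{\Gamma\,\Reg_\AUC(s)\}^{1/2}$.

\medskip\noindent\textbf{Part (b):}
Fix $u\in(0,1)$ and choose $\tau$ with
$\{s>\tau\}\subseteq S_u\subseteq\{s\ge\tau\}$. Let
$y=g(\min\{\psi(\tau),\bar t\})$. Up to null sets, $B=\{T>\tau\}$ lies between
$\{\eta>y\}$ and $\{\eta\ge y\}$. On $S_u\triangle B$ we have
$|T-\tau|\le\varepsilon$. By~\eqref{eq:g},
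$|\eta-y|\,dP\le4\pi_1\Gamma H|T-\tau|\,d\bar P$. Thus \eqref{eq:cost},
\eqref{eq:shell} and Lemma~\ref{lem:gain} give
\[
\Delta(u)\le\pi_1\Gamma\min\{u,\,68HKr^2\}.
\]
Insert this into Lemma~\ref{lem:gain}, with $\pi_1=1/2$ for balanced accuracy.
For AUPRC use $\int_0^1\min\{1,z/u\}\,du\le2z\log(e+1/z)$ and
$\pi_1\Gamma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Regrets are at most one, so we may assume $\rho\le c_K$. Here
$\theta_\alpha=\theta^*$. On the event of Lemma~\ref{lem:est},
Assumption~\ref{as:well} implies~\eqref{eq:level} with $s=\hat f_\aug$,
$T=f_{\theta^*}$ and $r^2=C_K\rho$. Apply Theorem~\ref{thm:quad} with
$\psi=\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Upper bound:}
Use no synthetic points if $\epsilon_\syn^2\ge d/n_1$, and use
$\min\{\tilde n,n_0-n_1\}$ of them otherwise. In both cases
$\rho\le\{1+\log(2/\delta)\}\rho^*$. Integrate the bound of
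Theorem~\ref{thm:erm} over $\delta\in(0,1)$.

\medskip\noindent\textbf{The family for the lower bound:}
In the rest of this proof, constants may depend on $\pi_1$. Let $k=d-2$ and
$X=(U,Z)\in[-1,1]\times\mathbb R^k$. Under $P_j$ the components are independent
and $Z\sim\mathcal N(\mu_j,I)$. The variable $U$ is uniform under $P_0$ and has
density $e^u/(2\sinh1)$ under $P_1$. Let $h$ be at most a small constant $h_0$.
For $\|\beta\|=h$, consider three subfamilies:
\begin{enumerate}[label=(\roman*)]
\item $\mu_0=-\beta$, $\mu_1=0$ and $P_\syn=P_1$;
\item $\mu_0=0$, $\mu_1=\beta$ and $P_\syn=P_1$;
\item $\mu_0=0$, $\mu_1=\beta$, and $P_\syn$ is the minority law with $\mu_1=0$.
Here we require $h\le\epsilon_\syn$.
\end{enumerate}
In each case $\log L=T_\beta-c_h$, where $T_\beta=U+\beta^\top Z$ and
$c_h=\log\sinh1\pm h^2/2$. Assumption~\ref{as:feat} holds with an absolute $K$.
So does Assumption~\ref{as:well}: condition on $Z$ and use that $U$ is bounded
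and has density at most $2$.

Fix a subfamily and $h$. The laws of $T_\beta$ under $P_0$ and $P_1$ do not
depend on $\beta$. Neither does the increasing function $G$ for which
$\eta=G(T_\beta)$. The relevant oracle thresholds for $T_\beta$ lie in $[-1,1]$:
\begin{itemize}
\item For balanced accuracy the threshold is $c_h$.
\item For $\F_1$, first let $h=0$. Since $e^{-1}/\sinh1<1/2\le\pi_0$, we have
$G(-1)<\pi_1/(1+\pi_1)$. Hence $\int(\eta-y)_+\,dP-\pi_1y$ is positive at
$y=G(-1)$, and it is negative at $y=G(1)$. Both signs persist for $h\le h_0$.
\item Since $P(|T_\beta|>1)\le C_1h$, the upper $u$-quantile of $T_\beta$ under
$P$ lies in $[-1,1]$ whenever $C_1h\le u\le1/2$.
\end{itemize}

\noindent\textbf{Separation:}
Let $\|\beta_1\|=\|\beta_2\|=h$ and $\|\beta_1-\beta_2\|\ge h$. Write $\cC_i$
for $\cC$ under $\beta_i$. We claim that for nested sets $S^1,S^2$ and
$t\in[-1,1]$,
\begin{equation}\label{eq:sep}
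\cC_1(S^1,G(t))+\cC_2(S^2,G(t))\ge ch^2 .
\end{equation}
The use of nestedness follows the proof of Theorem~8 of MLZ. By symmetry assume
$S^1\subseteq S^2$. Let $w$ be the unit vector along $\beta_1-\beta_2$, so that
$\beta_1^\top w=-\beta_2^\top w\ge h/2$. Let $\Pi$ be the projection onto a
plane containing $\beta_1$ and $\beta_2$, and put
\[
E=\{|U-t|\le h,\ \|\Pi Z-6w\|\le1\}.
\]
On $E$ we have $T_{\beta_1}-t\in[h,8h]$ and $t-T_{\beta_2}\in[h,8h]$. Every
point of $E$ lies outside $S^1$ or inside $S^2$. It therefore contributes to one
of the two integrals in~\eqref{eq:sep}, with integrand at least $ch$. On $E$,
both mixture laws have density at least $c$ with respect to
$\mathrm{Unif}[-1,1]\otimes\mathcal N(0,I)$. That measure gives $E$ mass at
least $ch$, which proves~\eqref{eq:sep}.

Any two top sets of one score are nested. For $\BA^*$ and $\F_1^*$,
apply~\eqref{eq:sep} at the oracle threshold. For AUROC and AUPRC,
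\eqref{eq:cost} and~\eqref{eq:sep} show that the two gain-curve gaps sum to at
least $ch^2$ at every $u\in[C_1h,1/2]$. Integrate against $du$ or $du/u$, as in
Lemma~\ref{lem:gain}. In all four cases, the regrets of any score under
$\beta_1$ and $\beta_2$ sum to at least $2c_0\,\omega_\cM(h^2)$, for a constant
$c_0>0$.

\medskip\noindent\textbf{Fano's inequality:}
A cap of Euclidean radius $1$ on the unit sphere of $\mathbb R^k$ has normalized
measure at most $e^{-k/8}$. Extend three equally spaced points on a great circle
to a maximal $1$-separated set, and scale it by $h$. This gives
$J\ge\max\{3,e^{k/8}\}$ values of $\beta$. The Kullback--Leibler divergence
between any two of the data laws is at most $2n_*h^2$. Here $n_*$ equals $n_0$,
$n_1+\tilde n$ and $n_1$ in (i), (ii) and (iii). If $h^2\le k/(64n_*)$, every
test among the $J$ values has average error at least
$1-1/4-\log2/\log3>0.1$.

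A score has regret below $c_0\,\omega_\cM(h^2)$ for at most one of the $J$
values. The minimax expected regret is therefore at least
$0.1\,c_0\,\omega_\cM(h^2)$. In the three subfamilies, take $h^2$ to be a small
constant times $d/n_0$, $d/(n_1+\tilde n)$ and $\min\{\epsilon_\syn^2,d/n_1\}$.
The largest of these quantities is at least $\rho^*/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The second inequality is Lemma~\ref{lem:weight}. For the first, we may assume
that $\epsilon=\cE_{1/2}(f)$ lies in $(0,1]$. Put
\[
s=\sigma(f),\qquad\varepsilon=|s-\Lambda|,\qquad a=\min\{\Lambda,1-\Lambda\},
\qquad D=|\Lambda-\Lambda'|.
\]
Then $\epsilon=\Eb k$, where $k$ is the Bernoulli divergence
\begin{equation}\label{eq:kl}
k=\int_\Lambda^s\frac{t-\Lambda}{t(1-t)}\,dt\ge
\max\Big\{2\varepsilon^2,\ \frac{\varepsilon^2}{2(a+\varepsilon)}\Big\}.
\end{equation}
The inequality holds because $t(1-t)\le\min\{1/4,a+\varepsilon\}$ on the range
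of integration. A tied or misordered pair has
$D\le2\max\{\varepsilon,\varepsilon'\}$. So \eqref{eq:auc} and symmetry give
\begin{equation}\label{eq:D}
\Reg_\AUC(f)\le4\,\Eb[D\one\{D\le2\varepsilon\}].
\end{equation}
Without a margin condition, this is at most
$8(\Eb\varepsilon^2)^{1/2}\le8\sqrt{\epsilon/2}$.

Now let Assumption~\ref{as:pair} hold. Fix $h\in(0,1]$ and split~\eqref{eq:D}
at $D=ha$.

\medskip\noindent\textbf{Close pairs:}
The margin condition reads
\[
2\,\Eb[\{\Lambda(1-\Lambda')+\Lambda'(1-\Lambda)\}\one\{D\le t\}]\le\Cp t.
\]
The expression in braces is at least $a$, and $a\le1/2$. Hence
\[
\Eb[D\one\{D\le ha\}]\le h\,\Eb[a\one\{D\le h/2\}]\le\Cp h^2/4 .
\]

\noindent\textbf{Distant pairs:}
Fix the first point, and let $J$ be the expectation of
$D\one\{ha<D\le2\varepsilon\}$ over the second. If $\varepsilon\le ha/2$, then
$J=0$. If $\varepsilon\ge a/4$, then $J\le2\varepsilon\le20k$ by~\eqref{eq:kl}.
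In the remaining case, let $I$ be the set of second points with
$D\le2\varepsilon$. Throughout $I$, one of $\Lambda'$ and $1-\Lambda'$ is at
least $a/2$ and the other is at least $1/4$. Values of $\Lambda'$ on $I$ differ
by at most $4\varepsilon$. Therefore
\[
\tfrac12a\,\bar P(I)^2\le P_1(I)P_0(I)\le4\Cp\varepsilon .
\]
Using $a/\varepsilon<2/h$ and $\varepsilon^2/a\le5k/2$, we get
\[
J\le2\varepsilon\bar P(I)\le\sqrt{32\Cp\,a/\varepsilon}\;\frac{\varepsilon^2}a
\le20\sqrt{\Cp/h}\;k .
\]

Together these bounds give $\Reg_\AUC(f)\le\Cp h^2+80\sqrt{\Cp/h}\,\epsilon$.
The choice $h=(\epsilon^2/\Cp)^{1/5}$ yields
$\Reg_\AUC(f)\le81\,\Cp^{3/5}\epsilon^{4/5}$.

For the other metrics, apply Lemma~\ref{lem:interp} with
$\Eb(s-\Lambda)^2\le\epsilon/2$. The resulting exponents are $(1+1/2)/3=1/2$ and
$(1+4/5)/3=3/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
Here $\alpha=1/2$ and $\rho\le d_\delta/n_0+\epsilon_\syn^2$. After enlarging
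$C_K$ we may assume $\rho\le c_K$. The gradient of
$\theta\mapsto\cR_{1/2}(f_\theta)$ vanishes at $\theta_{1/2}$, and its Hessian
is at most $\Eb\phi\phi^\top/4\preceq K^2I$. Lemma~\ref{lem:est} thus gives
$\cE_{1/2}(\hat f_\aug)\le\epsilon_\bal+C_K\rho$. Apply
Theorem~\ref{thm:approx} and use $\cM(\hat f_\raw)\le A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gross}]
Realize $\zeta$, for all $q$, as a function of one independent uniform variable
appended to $X$. This changes neither $\Lambda$ nor the oracle metrics. Write
$\theta=(\vartheta,t)$ and let
\[
J_q(\theta)=\cR_\alpha(\vartheta^\top\phi_0+t(\chi+\zeta)),\qquad
J_0(\theta)=\cR_\alpha(\vartheta^\top\phi_0+t\chi).
\]
These functions are strictly convex and coercive, because the features are
linearly independent and $0<\Lambda<1$. We have $|\log(1+e^x)-x_+|\le\log2$.
Hence, in either class, one sign of the gross error gives loss
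$2\lambda|t|/q+O(1)$ and the other gives loss $O(1)$. So for each $\theta$,
\begin{equation}\label{eq:lasso}
J_q(\theta)\longrightarrow J_0(\theta)+\lambda|t|\qquad(q\to0).
\end{equation}
Evaluating this at $\alpha=1/2$ and the clean balanced minimizer proves~(a).

Pointwise convergence of finite convex functions is locally uniform
\citep[Theorem~10.8]{rock}. So the minimizer of $J_q$ tends to the unique
minimizer of the limit in~\eqref{eq:lasso}. By the subgradient condition, the
latter has $t=0$ if and only if $\gamma_\alpha\le\lambda$, and then
$\vartheta^\top\phi_0=f^\circ$. Since $\zeta=0$ with probability $1-q$, we get
$f_\alpha\to f^\circ$ in probability. Lemma~\ref{lem:gain} then gives
$\cM(f_\alpha)\to\cM(f^\circ)$.

Put $p=\sigma(f^\circ+\log o)$. The first-order condition for the intercept is
$(1-\alpha)\bE_{P_0}p=\alpha\bE_{P_1}(1-p)$, and this common value is at most
$\alpha$. Hence
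\[
\gamma_\alpha=\big|(1-\alpha)\bE_{P_0}[p\chi]-\alpha\bE_{P_1}[(1-p)\chi]\big|
\le2\alpha\|\chi\|_\infty ,
\]
which completes~(b).

For~(c), Lemma~\ref{lem:gain} provides $\delta_0>0$ such that
$\cM(s)\le\cM(f^\circ)+\iota/2$ whenever $P(|s-f^\circ|>\delta_0)\le\delta_0$.
For small $q$ we have $P(|f_\alpha-f^\circ|>\delta_0/2)\le\delta_0$. For fixed
$q$, the raw empirical risk is convex and converges pointwise to $J_q$ by the
law of large numbers. Its minimizer therefore converges. The features are
bounded, so $\|\hat f_\raw-f_\alpha\|_\infty\to0$ in probability. Now apply
Theorem~\ref{thm:emp} with $A=\cM(f^\circ)+\iota/2$ and $\delta=1/n_0$, and
use~(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Constants in this proof may depend on $\pi_1$ and $\Cp$.

\medskip\noindent\textbf{Upper bounds:}
By Lemma~\ref{lem:weight},
$\cE_\alpha(f_\alpha)=\inf_{\cF}\cE_\alpha\le2\epsilon$.
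Theorem~\ref{thm:approx} now gives the upper bound in~\eqref{eq:price}. No score
gains more than $\Reg_\cM(f_\alpha)$ over $f_\alpha$, which gives the upper
bound in~\eqref{eq:gain}.

\medskip\noindent\textbf{Construction:}
Let $h$ be at most a small constant $h_0\le1/12$. Put $m=1/2$ in the regime
without a margin condition, and $m=\sqrt h$ in the other. For $z\in[1/4,3/4]$
let $I_z=[z-h/2,z+h/2]$. Under $\bar P$, let $X=(U,\xi)$, where $\xi$ is a fair
sign independent of
\[
U\sim(1-m)\,\mathrm{Unif}[\tfrac14,\tfrac34]+\tfrac m2\,\mathrm{Unif}(I_z)
+\tfrac m2\,\mathrm{Unif}(I_{1-z}).
\]
Let $E=\{U\in I_z\}$ and $\Lambda=U+h\xi\one_E$. Then $\Eb\Lambda=1/2$, so
$\Lambda$ defines $P_0$ and $P_1$. Also $\Lambda\in[1/8,7/8]$ and
$m/2\le\bar P(E)\le3m$.

The density $p$ of $\Lambda$ under $\bar P$ is $O(1)$, except on $O(1)$
intervals of length $O(h)$, where it is $O(m/h)$. By Cauchy--Schwarz,
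\[
\mathbb P(|\Lambda(X_1)-\Lambda(X_0)|\le t)\le8t\|p\|_2^2\le C(1+m^2/h)\,t
\]
with an absolute $C$. So Assumption~\ref{as:pair} holds when $m=\sqrt h$.

\medskip\noindent\textbf{Regret of the score $U$:}
Since $\Eb[\Lambda\mid U]=U$, the posterior probability given $U$ is $g(U)$.
On $E$, the difference $\Lambda-z$ has the sign of $\xi$ and size at least
$h/2$. We choose $z$ according to the metric.
\begin{itemize}
\item \emph{AUROC}, $z=1/2$. Pairs in $E$ with $\xi=-1$, $\xi'=1$ and $U>U'$ are
misordered and have $\Lambda'-\Lambda\ge h$. By~\eqref{eq:auc} the regret is at
least $cm^2h$.
\item \emph{Balanced accuracy}, $z=1/2$. The best set based on $U$ is
$\{U>1/2\}$. It differs from $\{\Lambda>1/2\}$ on half of $E$, so the regret is
at least $cmh$.
\item \emph{AUPRC}, $z=3/4$. Now $E$ is a top set of $U$. Put
$u_1=P(E\cap\{\xi=1\})\ge cm$ and let $u\le u_1$. The points of $S_u$ with
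$\xi=-1$ have mass at least $cu$. Exchange them for an equal mass of points of
$E\setminus S_u$ with $\xi=1$. This shows that $\Delta(u)\ge chu$. By
Lemma~\ref{lem:gain} the regret is at least $cmh$.
\item $\F_1$. The quantity $\int\{g(U)-g(z)\}_+\,dP-\pi_1g(z)$, in which $P$
also depends on $z$, is continuous in $z$. It is positive at $z=1/4$ because
$g(1/4)<\pi_1/(1+\pi_1)$. At $z=3/4$ it is at most $Ch-\pi_1^2<0$. Let $z$ be a
root. By~\eqref{eq:f1}, $\F_1^*(U)=2g(z)$, attained by $\{U>z\}$. Replacing this
set by $\{\Lambda>z\}$ increases $\int_S\{\eta-g(z)\}\,dP$ by at least $cmh$.
By~\eqref{eq:f1} again, the regret is at least $cmh$.
\end{itemize}
Put $w=mh^2$. If $m=1/2$, all four bounds have order $w^{1/2}$. If $m=\sqrt h$,
then $m^2h=w^{4/5}$ and $mh=w^{3/5}$. In every case $\Reg_\cM(U)\ge cw^\kappa$.

\medskip\noindent\textbf{The model:}
Use~\eqref{eq:gross} with $\phi_0=(1,\logit U)$ and
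$\chi=\logit\Lambda-\logit U$. Then $\epsilon_0=0$ and $t_0=1$. Also
$f^\circ=\logit U$ for every $\alpha$, since this is the log-likelihood ratio of
$U$. By~\eqref{eq:deriv} below,
\[
\gamma_\alpha=2\Big|\Eb\Big[k_\alpha(f^\circ)\,\frac{U-\Lambda}{1-U}\,\chi\Big]\Big|
\le C_1\ua w .
\]
Here we used $|\chi|\le Ch\one_E$ and
$k_\alpha(t)\le\min\{\alpha,(1-\alpha)e^{-t}\}$.

Take $\lambda=C_1\ua w$. Choose $h$ so that $w=c_1\min\{1,\epsilon/\ua\}$, with
$c_1$ small enough that $h\le h_0$ and $2\lambda\le\epsilon$. For small $q$,
Theorem~\ref{thm:gross} gives $\epsilon_\bal\le2\lambda\le\epsilon$ and
$\Reg_\cM(f_\alpha)\ge cw^\kappa/2$. This proves~\eqref{eq:price}. In the same
model, Theorem~\ref{thm:approx} gives $\Reg_\cM(f_{1/2})\le C(\ua w)^\kappa$.
This is at most $cw^\kappa/4$ when $\alpha\le\alpha_0$, which
proves~\eqref{eq:gain}.
\end{proof}

\section{Proof of the Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
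We may assume $d_\delta/n_1\le c_K$, since otherwise either the claim is trivial
or the case treated in the last paragraph applies. By Lemma~\ref{lem:est}, the
ball contains $\theta^*$ with probability at least $1-\delta$. On that event,
$\|\bar\theta-\theta^*\|$ is at most the diameter of the ball and at most
$\|\hat\theta_\aug-\theta^*\|$. If $\rho\le d_\delta/n_1$, apply
Lemma~\ref{lem:est} to $\hat\theta_\aug$ as well. With probability at least
$1-2\delta$,
\[
\|\bar\theta-\theta^*\|^2\le4C_K\min\{d_\delta/n_1,\rho\}
\le4C_K\rho^*d_\delta/d .
\]
Conclude as in the proof of Theorem~\ref{thm:erm}.

If $d_\delta/n_1>c_K$, Lemma~\ref{lem:est} gives no confidence ball, and the
corollary is to be read with that lemma's condition in force: it is asserted for
$n_1\ge d_\delta/c_K$.
\end{proof}

\section{Proofs of Lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $Q_s(x)=P(s>s(x))+\upsilon P(s=s(x))$, where $\upsilon$ is the tie-breaking
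variable. Then $Q_s$ is uniform under $P$ and $S_u=\{Q_s\le u\}$. A top set of
$\eta$ maximizes $\int_S\eta\,dP$ among sets of mass $u$. Hence $\Delta\ge0$ and
$\pi_1u\le R_\Lambda(u)\le\pi_1\Gamma u$.

The integral $\int_0^1R_s=\bE_P[\eta(1-Q_s)]$ is the probability that a labeled
draw is a minority point and outranks a second draw from $P$. It therefore
equals $\pi_1\{\pi_1/2+\pi_0\AUC(s)\}$, which gives the AUROC identity.
Integration by parts gives
\[
\AUPRC(s)=\frac{\pi_1}2+\frac1{2\pi_1}\int_0^1\frac{R_s(u)^2}{u^2}\,du .
\]
The AUPRC bounds follow from $R_\Lambda^2-R_s^2=(R_\Lambda+R_s)\Delta$ and
$\pi_1u\le R_\Lambda+R_s\le2\pi_1\Gamma u$. Next,
\[
\BA(S_u)=\frac12+\frac{R_s(u)-\pi_1u}{2\pi_0\pi_1},\qquad
\F_1(S_u)=\frac{2R_s(u)}{\pi_1+u}.
\]
Across an atom of $s$, the curve $R_s$ is affine, so both expressions are
monotone there. Their suprema over $u$ thus equal $\BA^*(s)$ and $\F_1^*(s)$.
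The last two bounds follow.

If $s_n\to s$ in probability and $s$ has no atoms, the distribution functions
converge uniformly. Then $Q_{s_n}\to Q_s$ in probability, so $R_{s_n}\to R_s$
uniformly. The formulas above give convergence of the metrics, by bounded
convergence in the case of AUPRC.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\tilde s=g(\min\{s,\bar t\})$, $v=\bE_P(\tilde s-\eta)^2$ and
$a=\int_0^1\Delta$. By~\eqref{eq:g} and Lemma~\ref{lem:gain},
\begin{equation}\label{eq:av}
v\le16\pi_1^2\Gamma^3\,\Eb(s-\Lambda)^2,\qquad a\le\pi_1\Reg_\AUC(s).
\end{equation}
Write $\eta^\downarrow$ and $\tilde s^\downarrow$ for the nonincreasing
rearrangements under $P$. Since $\tilde s$ is a nondecreasing function of $s$,
we have $\tilde s=\tilde s^\downarrow(Q_s)$ almost surely. The derivative of
$R_\Lambda$ is $\eta^\downarrow$, and that of $R_s$ is $\bE_P[\eta\mid Q_s=u]$.
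Each is within $\sqrt v$ of $\tilde s^\downarrow$ in $L^2(0,1)$, because
rearrangement and conditional expectation are contractions. So the derivative
$\dot\Delta$ satisfies $\|\dot\Delta\|_2\le2\sqrt v$.

We now interpolate as in \citet{nagy}. Since $\Delta(0)=\Delta(1)=0$,
\[
2\|\Delta\|_\infty^{3/2}\le\tfrac32\int_0^1\Delta^{1/2}|\dot\Delta|\le3\sqrt{av}.
\]
Also $\Delta(u)\le2\sqrt{uv}$. If $av=0$, then $\Delta\equiv0$. Otherwise put
$u_0=(a^2/v)^{1/3}$ to get
\[
\int_0^1\frac{\Delta(u)}u\,du\le4\sqrt{u_0v}+\frac a{u_0}=5(av)^{1/3}.
\]
By~\eqref{eq:av},
$(av)^{1/3}\le3\pi_1\Gamma\{\Eb(s-\Lambda)^2\,\Reg_\AUC(s)\}^{1/3}$. Insert
these bounds into Lemma~\ref{lem:gain}, using $\pi_1\Gamma\le1$ for AUPRC and
$\pi_1=1/2$ for balanced accuracy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Constants in this proof depend only on $K$. We have $o=N/n_0\le1$. Let
$\hat J(\theta)$ be the total training loss divided by $N$, and put
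$p=\sigma(f_{\theta_\alpha}+\log o)$. The gradient at $\theta_\alpha$ is
\[
G=\frac1N\Big\{\sum_{\text{majority}}p\phi
-\sum_{\text{minority, synthetic}}(1-p)\phi\Big\}.
\]

\noindent\textbf{Bias:}
The population first-order condition is
$n_0\bE_{P_0}[p\phi]=N\bE_{P_1}[(1-p)\phi]$. Hence
$\bE G=(\tilde n/N)(\bE_{P_1}-\bE_{P_\syn})[(1-p)\phi]$. Couple a real minority
feature $\phi$ with a synthetic one $\tilde\phi$. For a unit vector $v$,
\[
|(1-p)v^\top\phi-(1-\tilde p)v^\top\tilde\phi|
\le(1+K|v^\top\phi|/4)\,\|\phi-\tilde\phi\| .
\]
In the $W_2$ case, Cauchy--Schwarz gives $\|\bE G\|\le C\tilde n\epsilon_\syn/N$.
In the $W_1$ case the same bound follows from the Lipschitz hypothesis.

\medskip\noindent\textbf{Fluctuation:}
Assumption~\ref{as:feat}(a) gives $\bE|v^\top\phi|^j\le2K^jj!$ under all three
laws. Moreover $\bE_{P_0}|pv^\top\phi|^j\le2oK^jj!$. This is clear if $o=1$. If
$\log L\in\cF$, it follows from $p^j\le p\le oL$. So for each $j\ge2$, the $j$th
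absolute moments of the summands of $Nv^\top G$ total at most $4NK^jj!$.
Bernstein's inequality \citep[Theorem~2.10]{blm} then gives
\[
\mathbb P\big\{Nv^\top(G-\bE G)\ge4K\sqrt{Nx}+Kx\big\}\le e^{-x}.
\]
Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points.
Since $\rho\le c_K$, we obtain $\|G\|\le C\sqrt\rho$ with probability at least
$1-\delta/2$.

\medskip\noindent\textbf{Curvature:}
By the Paley--Zygmund and Markov inequalities, there are $c_1,c_2,C_1>0$ such
that
\[
E_v=\{c_1\le|v^\top\phi|\le C_1,\ |f_{\theta_\alpha}|\le C_1\}
\]
has $P_0(E_v)\ge2c_2$ for every unit vector $v$. These sets form a class of VC
dimension $O(d)$. Apply the VC bound \citep[Section~8.3]{ver} and the bounded
differences inequality. With probability at least $1-\delta/2$, the empirical
frequencies of these sets in the majority sample are uniformly within
$C\sqrt{d_\delta/n_0}\le c_2$ of their probabilities. Since $o\le1$, we have
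$\dot\sigma(x+\log o)\ge o\,\dot\sigma(x)$. Keeping only the majority points in
$E_v$, we get for $t\in[0,1]$
\[
\frac{d^2}{dt^2}\hat J(\theta_\alpha+tv)\ge
\frac{c_2n_0}N\,o\,\dot\sigma(2C_1)\,c_1^2=c_2c_1^2\dot\sigma(2C_1)=:c_3 .
\]
Thus $\hat J(\theta_\alpha+tv)>\hat J(\theta_\alpha)$ whenever
$2\|G\|/c_3<t\le1$. This range is nonempty if $c_K$ is small. By convexity a
minimizer exists, and every minimizer lies within $2\|G\|/c_3$ of
$\theta_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Write $\cR_\alpha(f)$ as an integral against $\bar P$. As a function of the
value $t=f(x)$, the integrand has derivative
\begin{equation}\label{eq:deriv}
2k_\alpha(t)\{(1-\Lambda)e^t-\Lambda\},\qquad
k_\alpha(t)=\Big(\frac1\alpha+\frac{e^t}{1-\alpha}\Big)^{-1}.
\end{equation}
The pointwise excess risk is the integral of the absolute value
of~\eqref{eq:deriv} between $\log L(x)\in[-\infty,\infty]$ and $f(x)$. Finally,
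$2\ua\,k_{1/2}\le k_\alpha\le2(1-\ua)\,k_{1/2}$.
\end{proof}

\end{document}
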